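# The number of black-box resamples needed to match the spaCRT

Claude

*Autonomous unpublished manuscript*

## Abstract

The spaCRT computes small conditional randomization $p$-values without resampling because the cumulant generating function of its statistic is explicit. For a binary treatment, that statistic is a weighted Bernoulli sum. We determine how many resamples are needed in the worst case when only values of the sum are available, as in curve-fitting methods. Let the effective sample size be at least $N\to\infty$, and let the observed statistic lie at most $x=\rho\sqrt N$ standard deviations above the resampling mean. If $N\rho^k\to\infty$ and $N\rho^{k+1}\to0$ for a fixed integer $k\ge2$, then $(1+o(1))(z_{1-\delta/2}/\varepsilon)^2x^{2k}/k!$ resamples are necessary and sufficient to find the $p$-value within a factor $e^\varepsilon$ with probability $1-\delta$. The same number is optimal over all statistics obeying a Statulevičius cumulant bound, even if they can be evaluated at adaptively chosen points. For weighted Bernoulli sums and fixed $\rho\in(0,1)$, accuracy within a sufficiently large constant factor costs $\exp\{(1+o(1))(\log N)^2/(2\operatorname{artanh}\sqrt{1-\rho})\}$ resamples. For fixed $\rho>1$, no finite number is enough.

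## 1 Introduction

Conditional randomization tests assess the hypothesis $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ by redrawing the treatment while the outcome and covariates stay fixed (Candès et al., 2018). Given the data, let $P$ be the law of the resampled statistic $\widetilde T$ and let $t$ be the observed value. The computational task is to evaluate

$$p\equiv P([t,\infty)). \tag{1}$$

Genomic screens require small relative error for very small $p$. Counting exceedances then takes on the order of $1/p$ resamples.

### 1.1 Challenge: small $p$-values without a formula

Niu, Ray Choudhury, and Katsevich (2025) remove this cost for the distilled conditional randomization test (dCRT; Liu et al., 2022). Their spaCRT inserts the cumulant generating function (CGF) of $\widetilde T$ into the formula of Lugannani and Rice (1980), and its relative error vanishes. The CGF is explicit because the dCRT statistic is linear in the treatment. They ask whether the approach extends to other statistics. They also note the lack of theory for the alternative used in practice, which fits a curve to a modest number of resamples.

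Both points lead to one question. Suppose that $P$ is regular enough for a saddlepoint approximation, but is accessible only through values of the statistic. How many values does relative accuracy require? A lower bound limits both curve fitting and any general-purpose extension of the spaCRT.

### 1.2 Relevant literature

**Extrapolating from resamples.** Generalized Pareto, gamma and skew-normal curves have all been fitted to resampled statistics (Knijnenburg et al., 2009; Winkler et al., 2016; Barry et al., 2024; Peschel et al., 2026). We know of no earlier minimax analysis of this practice. Hall and Weissman (1997) study extrapolation in extreme value models. The closest sample size calculation is by Ahn et al. (2025), who obtain order $\log^2(1/p)$ for standard estimators in Gaussian, exponential and Pareto models. Our classes are nonparametric, and this order is the first of infinitely many that occur.

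**Tail approximations.** A revision of the spaCRT paper (Niu, Huang, et al., n.d.) gives finite-sample error rates for a known CGF, with matching lower bounds in special cases. The zones in which finitely many exact cumulants determine a tail are classical (Ibragimov and Linnik, 1971; Saulis and Statulevičius, 1991). Truncated and empirical CGFs appear in Easton and Ronchetti (1986) and Feuerverger (1989). Our upper bounds combine these ideas with Taylor extrapolation through a zero-free region, as in Barvinok (2016).

**Sums of indicators.** Matching moments makes Bernoulli sums close in total variation (Roos, 2001; Daskalakis and Papadimitriou, 2015). Diakonikolas, Kane, and Stewart (2016) place success probabilities at Chebyshev nodes to show that these probabilities are hard to estimate. One of our constructions uses such nodes and a Krawtchouk expansion like that of Roos. For tail estimation we need a distance that shrinks by nearly $\sqrt N$ per matched moment, together with the optimal rate of separation in the tails.

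### 1.3 Our contributions

1. **Find the exact cost of moderate deviations:** Strictly inside each zone where $k\ge2$ cumulants determine the tail, Theorem 1 gives the minimax number of resamples with its leading constant. It has order $\log^k(1/p)$.
2. **Limit general-purpose extensions of the spaCRT:** The same cost holds over statistics satisfying a cumulant bound. Adaptive evaluation, including importance sampling, does not reduce it in the worst case.
3. **Find the cost of large deviations:** For weighted Bernoulli sums at $\rho\sqrt N$ standard deviations, with $\rho<1$ fixed, Theorem 2 gives the sharp exponent for accuracy within a sufficiently large constant factor. The cost exceeds every power of $\log(1/p)$ but is $p^{-o(1)}$. Extrapolation fails for $\rho>1$.
4. **Assess moment-based curves:** For skewness of order $N^{-1/2}$ and positive sign, the moment-matched skew-normal curve fails in the upper tail at the same depth as the normal approximation (Corollary 1).

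### 1.4 Notation

Write $\phi$, $\Phi$ and $z_q$ for the standard normal density, distribution function and $q$-quantile. Set $\psi(y)\equiv e^{y^2/2}(1-\Phi(y))$. Then $\psi(y)\asymp1/(1+y)$ on $[0,\infty)$, and $\log\psi$ is Lipschitz on $[-1,\infty)$. Total variation distance is denoted by $\mathrm{TV}$. Limits are taken as $N\to\infty$ unless stated otherwise. The tolerances $\varepsilon>0$ and $\delta\in(0,1/2)$ are fixed.

## 2 Tail extrapolation as a minimax problem

### 2.1 Background: dCRT and spaCRT

Call $(P,t)$ an *instance*. Let $m$, $\sigma^2>0$, $\kappa_j$ and $K$ be the mean, variance, cumulants and CGF of $P$. Define the *depth* and the *rate* by

$$y\equiv\frac{t-m}{\sigma},\qquad I\equiv\sup_{s\ge0}\{st-K(s)\}.$$

The saddlepoint $\hat s$ solves $K'(\hat s)=t$.

For a binary treatment, the resampled dCRT statistic is, up to scale,

$$\widetilde T=\sum_{i=1}^na_i(\widetilde X_i-\mu_i),\qquad \widetilde X_i\overset{\mathrm{ind}}\sim\mathrm{Ber}(\mu_i). \tag{2}$$

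Here the $a_i$ are outcome residuals and the $\mu_i\in(0,1)$ are fitted propensities. We call $\sigma^2/\max_ia_i^2$ the *effective sample size*. If it is at least $N$ and $0\le y=o(\sqrt N)$, the spaCRT has relative error $O((1+y)/\sqrt N)$ (Niu, Huang, et al., n.d., Theorem 1).

### 2.2 Classes of instances and their cost

Let $x=x_N>0$ and $\rho\equiv x/\sqrt N$. We consider two classes of instances, both restricted to $0\le y\le x$.

- **Bernoulli sums.** In $\mathcal B_v$, the law $P$ has the form (2) with $\sigma^2\ge N\max_ia_i^2$ and $\max_i\mu_i\le v$. The number of summands is unrestricted. We write $\mathcal B\equiv\mathcal B_1$.
- **General statistics.** In $\mathcal S$, the law $P$ satisfies the Statulevičius condition
$$|\kappa_j|\le j!\,\sigma^jN^{-(j-2)/2}\quad\text{for all }j\ge3. \tag{3}$$

Lemma 1 shows that $\mathcal B\subset\mathcal S$. With bounded residuals, conditions (16) and (17) of the spaCRT paper correspond to $N\asymp n$ and $\rho\to0$.

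**Example 1** (Nonlinear statistics). A sum of $V$ variables bounded by 1, with a dependency graph of maximal degree less than $D$, has $|\kappa_j|\le j^{j-2}(2D)^{j-1}V$ (Féray, Méliot, and Nikeghbali, 2016, Chapter 9). Thus $\sum_{i<l}h_{il}(\widetilde X_i,\widetilde X_l)$ satisfies (3) with $N\asymp n$ whenever $|h_{il}|\le1$ and its variance has order $n^3$.

A procedure is *accurate* on an instance if its output satisfies

$$\mathbb P[e^{-\varepsilon}p\le\widehat p\le e^\varepsilon p]\ge1-\delta. \tag{4}$$

Procedures may be randomized, and they know $t$ and the class.

**Definition 1** (Resampling cost). $M^*(\mathcal C)$ is the least $M$ such that some procedure observing $M$ independent draws from $P$ is accurate on all of $\mathcal C$.

**Definition 2** (Evaluation cost). Suppose a procedure knows $n$ and $\mu_1,\dots,\mu_n$, and can evaluate an unknown function $T:\{0,1\}^n\to\mathbb R$ at $M$ adaptively chosen points. Let $P$ be the law of $T(\widetilde X)$. Then $Q^*$ is the least $M$ that permits accuracy for all $n$, $\mu$, $T$ and $t$ with $(P,t)\in\mathcal S$.

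Both $M^*(\mathcal B_v)$ and $Q^*$ are at most $M^*(\mathcal S)$.

## 3 Two extrapolation procedures

Both procedures estimate $e^{-I}\psi(y)$, which approximates $p$ by Lemma 2. They return 1 if the estimated variance is zero.

> **Algorithm 1: Cumulant extrapolation**
>
> **Input:** Threshold $t$, depth bound $x$, order $k$, number of draws $M$.
>
> 1. Compute the cumulants $\widehat\kappa_1,\dots,\widehat\kappa_k$ of the empirical law of the draws. Set $\widehat\sigma^2=\widehat\kappa_2$.
> 2. Compute $\widehat I=\max_{0\le s\le2x/\widehat\sigma}\{st-\sum_{j=1}^k\widehat\kappa_js^j/j!\}$.
>
> **Output:** $\widehat p=e^{-\widehat I}\psi((t-\widehat\kappa_1)/\widehat\sigma)$.

Deeper in the tail, each additional cumulant multiplies the cost by about $N$. It then pays to change variables so that the series converges faster.

> **Algorithm 2: Conformal extrapolation**
>
> **Input:** $t,N,k,M$; a bound $\bar s$; a map $\Gamma$, analytic on the unit disc and increasing on $[0,1)$, with $\Gamma(0)=0$.
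>
> 1. Compute the mean $\widehat m$ and standard deviation $\widehat\sigma$ of $\lceil N^3\rceil$ pilot draws. Apply $u\mapsto(u-\widehat m)\sqrt{N-1}/\widehat\sigma$ to $t$ and to $M$ fresh draws.
> 2. Let $\widehat K$ be the empirical CGF of the fresh draws. Compute the Taylor coefficients $\widehat c_1,\dots,\widehat c_k$ of $\widehat K\circ\Gamma$ at zero.
> 3. Compute $\widehat I=\max_{0\le w\le\Gamma^{-1}(\bar s)}\{t\Gamma(w)-\sum_{j=1}^k\widehat c_jw^j\}$.
>
> **Output:** $\widehat p=e^{-\widehat I}\psi(t/\sqrt N)$.

## 4 General theory of the resampling cost

We begin with moderate deviations. All proofs are in the appendices.

**Theorem 1** (Exact cost). *Fix an integer $k\ge2$ and suppose that*

$$N\rho^k\to\infty\quad\text{and}\quad N\rho^{k+1}\to0. \tag{5}$$

*For any sequence $v=v_N\in(0,1]$, each of $M^*(\mathcal B_v)$, $M^*(\mathcal S)$ and $Q^*$ equals*

$$(1+o(1))\Big(\frac{z_{1-\delta/2}}{\varepsilon}\Big)^2\frac{x^{2k}}{k!}. \tag{6}$$

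*Algorithm 1 attains this cost.*

**Remark 1** (Cost in terms of the $p$-value). At depth $x$, the quantity $L\equiv\log(1/p)$ equals $(1+o(1))x^2/2$. Theorem 1 therefore gives the following costs.

| Range of $L$ | Cumulants used | Cost divided by $(z_{1-\delta/2}/\varepsilon)^2$ |
|---|---|---|
| $1\ll L\ll N^{1/3}$ | 2 | $2L^2$ |
| $N^{1/3}\ll L\ll N^{1/2}$ | 3 | $4L^3/3$ |
| $N^{1/2}\ll L\ll N^{3/5}$ | 4 | $2L^4/3$ |
| $N^{(k-2)/k}\ll L\ll N^{(k-1)/(k+1)}$ | $k$ | $(2L)^k/k!$ |

The hard instances resemble a sparse screen. All cells share one small propensity, and the weights are integers between 1 and $k$.

Beyond these zones, no fixed number of cumulants is enough. Define

$$g(\rho)\equiv\log\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}}=2\operatorname{artanh}\sqrt{1-\rho}.$$

**Theorem 2** (Cost of large deviations). *For each $\rho_0\in(0,1)$ there is a constant $\varepsilon_0$ with the following property. Suppose that $\rho\le\rho_0$ and $\log(1/\rho)=o(\log N)$, and that either $\rho\to0$ or $\varepsilon\ge\varepsilon_0$.*

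*(a) For Bernoulli sums,*
$$\log M^*(\mathcal B)=(1+o(1))\frac{(\log N)^2}{g(\rho)}.$$

*(b) If $v\le N^{-c}$ for a fixed $c>0$, then*
$$\log M^*(\mathcal B_v)=(1+o(1))\frac{(\log N)^2}{\log(1/\rho)+\log\log N}.$$

*(c) If $\rho\to0$, the formula in (a) also holds for $M^*(\mathcal S)$ and $Q^*$.*

*Algorithm 2 attains these exponents. The lower bounds hold for every $\varepsilon>0$.*

**Remark 2** (Interpretation). Suppose all weights equal $-1$, the propensities are small and $\sigma^2=N$. Depth $\rho\sqrt N$ then means that a count has fallen by a fraction of about $\rho$, as in a gene knockdown. For fixed $\rho$ we have $\log(1/p)\asymp N$ at this depth, so the cost in (a) is $\exp\{\Theta((\log\log(1/p))^2)\}$. The constant $\varepsilon_0$ absorbs lattice effects, which at this depth also put continuous saddlepoint formulas off by a constant factor (Bahadur and Ranga Rao, 1960).

The constant $1/g(\rho)$ diverges as $\rho\uparrow1$. Past that point, extrapolation is impossible.

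**Proposition 1** (End of extrapolation). *Fix $\rho>1$. Then $M^*(\mathcal B)=\infty$ for all large $N$. Moreover, $\mathcal B$ contains pairs of instances, with $p$-values of a common order $p$, on which accuracy requires $p^{-1+o(1)}$ draws.*

**Remark 3** (Adaptive stopping). Consider a sequential rule, in the manner of Besag and Clifford (1991), with expected cost at most $\bar M$ on every instance. Truncating it after $\bar M/\eta$ draws adds at most $\eta$ to its failure probability. Taking $\eta=(1-2\delta)/4$ extends our lower bounds to $\bar M$, up to a constant factor.

## 5 Case study: moment-based curves

Even with unlimited resampling, a curve fitted by moments knows only finitely many exact moments. We examine such fits in general, and then the skew-normal family used by Barry et al. (2024).

**Corollary 1.** *Suppose that $\rho\to0$.*

*(a) Fix $k\ge2$ and $C>1$, and suppose $N\rho^k\to\infty$. For large $N$, every $\mathcal B_v$ contains two instances with the same threshold and first $k-1$ moments whose $p$-values differ by a factor greater than $C$.*

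*(b) Consider instances in $\mathcal S$ with $\kappa_3/\sigma^3\ge c/\sqrt N$ for a fixed $c>0$, and with $y/N^{1/6}\to\infty$. Let $p_{\mathrm{SN}}$ be the tail at $t$ of the skew-normal law with the same first three moments as $P$. Then $p_{\mathrm{SN}}/p\to0$.*

Part (a) shows that the classical zone boundaries are attained by sparse dCRT statistics. In particular, no three-moment fit is uniformly accurate beyond depths of order $N^{1/4}$. Algorithm 1 with $k=3$ reaches all depths $o(N^{1/4})$. By part (b), the moment-matched skew-normal curve can become anti-conservative just beyond $N^{1/6}$, which is also where the normal approximation fails.

## 6 Discussion

The explicit CGF is what allows the spaCRT to avoid resampling. Without it, the worst-case cost grows from powers of $\log(1/p)$, through a quasi-polynomial range, to that of plain Monte Carlo.

The results have several limitations. They are asymptotic and concern worst cases, so typical datasets may be cheaper. The lower bound on $Q^*$ uses unstructured functions, and does not exclude faster methods that exploit the form of a particular statistic. We have not determined the cost at the boundaries $N\rho^k\asymp1$, as $\rho\to1$, or for small $\varepsilon$ at fixed $\rho$.

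## A Preliminaries for saddlepoint approximation

The quantities $p$, $y$ and $I$ are unchanged by increasing affine maps of an instance. Put $s_\rho\equiv-\log(1-\rho)$, so that $\tanh(s_\rho/4)=e^{-g(\rho)}$.

**Lemma 1** (Bernoulli CGF). *Suppose $P$ has the form (2) with $|a_i|\le1$.*

*(i) $K$ is analytic on the strip $|\operatorname{Im}z|<\pi$, where $|K''(z)|\le\sigma^2e^{|\operatorname{Re}z|}/\cos^2(\operatorname{Im}z/2)$.*

*(ii) For $s\ge0$, $\sigma^2e^{-s}\le K''(s)\le\sigma^2e^s$. If $0\le t<\sigma^2$, then $\hat s$ exists and $1-e^{-\hat s}\le t/\sigma^2$.*

*(iii) If $e^R\max_i\mu_i\le1/2$, then $K$ is analytic on $|z|\le R$, where $|K''|\le4\sigma^2e^R$.*

*Moreover, $\mathcal B\subset\mathcal S$.*

*Proof.* We have
$$K''(z)=\sum_ia_i^2\mu_i(1-\mu_i)\frac{e^{a_iz}}{(1-\mu_i+\mu_ie^{a_iz})^2}. \tag{7}$$
For real $u$ and $|\omega|<\pi$, multiplying by $e^{-i\omega/2}$ and taking real parts gives
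$$|1-\mu+\mu e^{u+i\omega}|\ge(1-\mu+\mu e^u)\cos(\omega/2).$$
Also $e^{-|u|}\le e^u/(1-\mu+\mu e^u)^2\le e^{|u|}$. These inequalities give (i) and the bounds on $K''$ in (ii). Integrating yields $K'(s)\ge\sigma^2(1-e^{-s})$, which completes (ii). Under the condition in (iii), $|\mu_i(e^{a_iz}-1)|\le1/2$, and the claim follows from (7).

Finally, rescale an instance of $\mathcal B$ to variance $N$, so that $|a_i|\le1$. By (i), $|K''|<4N$ on the closed unit disc. Cauchy's estimate gives $|\kappa_j|\le4N(j-2)!\le j!N$ for $j\ge3$, which is (3). ∎

Suppose now that $\rho\to0$, and standardize an instance of $\mathcal S$ to $m=0$ and $\sigma=1$. By (3), the cumulant series converges for $|s|<\sqrt N$. Summing it gives, uniformly for $0\le s\le3x$ and fixed $k\ge2$,

$$K''(s)=1+O(\rho),\qquad\hat s=y(1+O(\rho)),\qquad K(s)=\sum_{j=1}^k\frac{\kappa_js^j}{j!}+O(N\rho^{k+1}). \tag{8}$$

**Lemma 2** (Tail formula). *(i) If $\rho\to0$, then $p=(1+o(1))e^{-I}\psi(y)$ uniformly on $\mathcal S$.*

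*(ii) If $\rho\le\rho_0<1$ and $N$ is large, then $|\log p+I-\log\psi(y)|\le C(\rho_0)$ on $\mathcal B$.*

*Proof.* Theorem 2.1 of Döring, Jansen, and Schubert (2022) states the following, with universal constants. If a standardized law has $|\kappa_j|\le(j-2)!/\Delta^{j-2}$ for all $j\ge3$, then $p=e^{-I}\psi(y)\{1+O((1+y)/\Delta)\}$ for $0\le y\le c\Delta$. Since $j(j-1)\le6^{j-2}$, condition (3) permits $\Delta=\sqrt N/6$. This proves (i).

For (ii), rescale to variance $N$ and let constants depend on $\rho_0$. Lemma 1(ii) gives $\hat s\le s_{\rho_0}$, $\tau^2\equiv K''(\hat s)\asymp N$ and $\hat s\tau\asymp y$. Under the exponential tilt by $\hat s$, the variable $U=\widetilde T-t$ is a sum of independent centered terms bounded by 1. Moreover,
$$pe^I=\mathbb E_{\hat s}[e^{-\hat sU}\mathbb 1(U\ge0)].$$
By the Berry–Esseen theorem, the laws of $U$ and $N(0,\tau^2)$ differ by at most $2/\tau$ on any interval. The integrand is a mixture of indicators of intervals, so
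$$pe^I\le\psi(\hat s\tau)+2/\tau\lesssim1/(1+y).$$

For the reverse bound, take $\ell=\min(\tau,20+1/\hat s)$, which is at least 20 for large $N$. Then $\mathbb P_{\hat s}[0\le U\le\ell]\ge(\phi(1)\ell-2)/\tau\ge\ell/(10\tau)$. Hence
$$pe^I\ge e^{-1-20\hat s}\,\ell/(10\tau)\gtrsim1/(1+y).\qquad∎$$

**Lemma 3** (Perturbing a maximum). *Suppose $f''\le-1/2$ on an interval $J$, and $f'(u_*)=0$ for some $u_*\in J$. If $D$ is $\Lambda$-Lipschitz on $J$, then*
$$0\le\sup_J(f-D)-f(u_*)+D(u_*)\le\Lambda^2.$$

*Proof.* At distance $d$ from $u_*$, the function $f-D$ exceeds its value at $u_*$ by at most $\Lambda d-d^2/4\le\Lambda^2$. ∎

## B Some useful lemmas for the lower bounds

### B.1 Reduction to testing

**Lemma 4.** *Let $(P_0,t),\dots,(P_H,t)$ belong to $\mathcal B_v$ and have depths in $(0,x)$. Suppose their log $p$-values are finite and pairwise more than $2\varepsilon$ apart. If*
$$\frac1{H+1}\Big(1+\sum_{l=1}^H\mathrm{TV}(P_l^{\otimes M},P_{l-1}^{\otimes M})\Big)<1-\delta, \tag{9}$$
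*then $M^*(\mathcal B_v)>M$ and $Q^*>M$.*

For $H=1$, condition (9) reads $\mathrm{TV}<1-2\delta$.

*Proof.* Let $f_l$ be the mass function of $P_l^{\otimes M}$. Since $\max_lf_l\le f_0+\sum_{l\ge1}(f_l-f_{l-1})_+$, the left side of (9) bounds the average success probability of any rule for identifying $l$. An accurate procedure would identify $l$ with probability at least $1-\delta$, by selecting the nearest log $p$-value. This proves the first claim.

For the second, resample uniformly from $\{0,1\}^{n'}$, and let $T$ have independent values with law $P_l$. Its resampling law is the empirical law of $2^{n'}$ draws from $P_l$. As $n'\to\infty$ with $N$ fixed, this law converges in probability to $P_l$, within the same finite support.

After rescaling to variance $N$, the moment generating function of $P_l$ has no zero on the closed unit disc, and $|K''|<4N$ there. Both properties persist under small changes of the masses, and they imply (3) as in Lemma 1. The depth and the $p$-value also converge. Thus the random instance lies in $\mathcal S$ with probability tending to one, and an accurate evaluation procedure identifies $l$ with probability at least $1-\delta-o(1)$.

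We may assume that no point is queried twice. The answers are then independent draws from $P_l$, however the points are chosen. This contradicts (9) for large $n'$. ∎

### B.2 A family of sparse counts

Let $k\ge2$, $\lambda=k^2N$ and $d_j=(-1)^{k-j}\binom kj$. For $\Theta>0$ and $0\le\theta\le\Theta$, let $F_\theta$ be the law of
$$S_\theta=\Pi_0+\sum_{j=1}^kj\Pi_j,\qquad\Pi_0\sim\mathrm{Pois}(\lambda),\quad\Pi_j\sim\mathrm{Pois}(\Theta|d_j|+\theta d_j),$$
with independent terms. The binomial theorem gives
$$\mathbb E[\zeta^{S_\theta}]=\mathbb E[\zeta^{S_0}]\exp\{\theta(\zeta-1)^k\}. \tag{10}$$
In particular, the first $k-1$ cumulants do not depend on $\theta$. The variance $\sigma_\theta^2$ exceeds $\lambda$, and $0\le\kappa_j\le k^{j-2}\sigma_\theta^2$ for $j\ge3$. Hence (3) holds.

**Lemma 5.** *Put $h=|\theta-\theta'|\sqrt{Mk!/\lambda^k}$. Then $\mathrm{TV}(F_\theta^{\otimes M},F_{\theta'}^{\otimes M})\le h$. If $k$ is fixed, $M\to\infty$ and $h\to h_0<\infty$, this distance is at most $2\Phi(h_0/2)-1+o(1)$.*

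*Proof.* Define Charlier polynomials by
$$\sum_{j\ge0}C_j(i)u^j/j!=E_u(i)\equiv e^{-u}(1+u/\lambda)^i.$$
Direct calculation gives $\mathbb E[E_u(\Pi_0)E_{u'}(\Pi_0)]=e^{uu'/\lambda}$ and $\mathbb E[E_u(\Pi_0)\zeta^{\Pi_0}]=e^{(\lambda+u)(\zeta-1)}$. Comparing coefficients, $C_k(\Pi_0)$ has mean zero and variance $k!/\lambda^k$, and
$$\mathbb E[C_k(\Pi_0)\zeta^{S_\theta}]=(\zeta-1)^k\mathbb E[\zeta^{S_\theta}]=\partial_\theta\mathbb E[\zeta^{S_\theta}].$$

By (10), $\theta\mapsto F_\theta$ is differentiable in the convolution algebra $\ell^1$. Let $\mathcal A$ be an event determined by $M$ draws, with probability $q(\theta)$. The product rule gives
$$q'(\theta)=\sqrt{Mk!/\lambda^k}\;\mathbb E[\mathbb 1_{\mathcal A}V], \tag{11}$$
where $V$ is the standardized sum of the $M$ copies of $C_k(\Pi_0)$. Since $\mathbb E|V|\le1$, the first claim follows.

For the second claim, note that the law of $V$ does not depend on $\theta$. When $|u|=\sqrt\lambda$,
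$$\mathbb E|E_u(\Pi_0)|^4=\exp\{\lambda(|1+u/\lambda|^4-1)-4\operatorname{Re}u\}\le e^{11}.$$
Cauchy's formula then gives $\mathbb E[C_k(\Pi_0)^4]\le e^{11}k!^4\lambda^{-2k}$. By Lyapunov's theorem, $V$ converges in law to $N(0,1)$. As its variance is one, its Wasserstein-1 distance $\eta$ from $N(0,1)$ tends to zero.

For every real $u$, we have $\pm\mathbb E[\mathbb 1_{\mathcal A}V]\le uq+\mathbb E(\pm V-u)_+$. Taking $u=z_{1-q}$ gives $|\mathbb E[\mathbb 1_{\mathcal A}V]|\le\phi(z_q)+\eta$. It follows from (11) that
$$\Big|\int_{q(\theta)}^{q(\theta')}\frac{dq}{\phi(z_q)+\eta}\Big|\le h.$$
Among intervals of a given length $d<1$, the integral is smallest on the one centered at $1/2$. On that interval it tends to $2z_{(1+d)/2}$ as $\eta\to0$. So every fixed $d>2\Phi(h_0/2)-1$ eventually exceeds $|q(\theta)-q(\theta')|$, uniformly in $\mathcal A$. ∎

**Bernoulli versions.** Let $\theta_l=l\Theta/H$ for $l=0,\dots,H$. For a large integer $r$, give every cell the propensity $\mu=\theta_1/r$. In the $l$th configuration, take $\lceil\lambda/\mu\rceil$ cells of weight 1, and a further $r(H|d_j|+ld_j)$ cells of weight $j$ for each $j=1,\dots,k$.

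Since $\sum_jd_jj^i=0$ for $1\le i<k$, the first $k-1$ cumulants of $\sum_ia_i\widetilde X_i$ do not depend on $l$. In particular, the centering constant in (2) is the same for all $l$.

Let $r\to\infty$ with all else fixed. The law of the uncentered sum converges to $F_{\theta_l}$ in total variation. Its mean and variance converge, and its CGF converges uniformly on bounded intervals. For large $r$ we therefore have $\mu\le v$ and $\sigma^2>k^2N$, as required for $\mathcal B_v$.

### B.3 A pair of Chebyshev designs

**Lemma 6.** *For integers $k\ge3$ and $q\ge1$, there are sums $S_+$ and $S_-$ of $n=kq$ independent Bernoulli variables such that, with $w=\tanh(s/4)$,*
$$\mathbb E[e^{s(S_\pm-n/2)}]=\cosh^{2n}(s/4)\,(1\pm w^k+w^{2k})^q. \tag{12}$$
*Both have mean $n/2$ and variance $n/8$. The total variation distance between $M$ draws of $S_+$ and $M$ draws of $S_-$ is at most $\sqrt{M(2q)^{3-k}}$.*

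*Proof.* If $\widetilde X\sim\mathrm{Ber}(\sin^2(\omega/2))$, then
$$\mathbb E[e^{s(\widetilde X-1/2)}]=\cosh^2(s/4)(1-we^{i\omega})(1-we^{-i\omega}).$$
The product over $\omega=(\beta+2\pi j)/k$, $j=1,\dots,k$, is $\cosh^{2k}(s/4)(1-2w^k\cos\beta+w^{2k})$. Take $q$ copies of this block, with $\beta=2\pi/3$ for $S_+$ and $\beta=\pi/3$ for $S_-$. All propensities lie in $(0,1)$, and (12) follows. Expanding at $s=0$ gives the mean and variance.

Let $\xi_1,\dots,\xi_{2n}$ be independent uniform signs, and put $U=\frac14\sum_i\xi_i$. Their elementary symmetric polynomials $e_j$ are orthogonal functions of $U$, with
$$\mathbb E[e_j^2]=\binom{2n}j,\qquad\mathbb E[e_je^{sU}]=\binom{2n}jw^j\cosh^{2n}(s/4).$$
Write $(1\pm w^k+w^{2k})^q=\sum_jb_jw^j$. Comparing moment generating functions, $S_\pm-n/2$ has density $f=\sum_jb_je_j/\binom{2n}j$ with respect to the law of $U$.

The probability density $f_0=1+e_{2n}$ equals 2 when $U+n/2$ is an integer and 0 otherwise. Thus $f$ vanishes wherever $f_0$ does. Since $b_0=b_{2n}=1$,
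$$\chi^2(f\,\|\,f_0)=\frac12\mathbb E(f-f_0)^2=\frac12\sum_{j=1}^{2n-1}b_j^2\Big/\binom{2n}j.$$
Only indices $j=kl$ contribute. For these, $|b_{kl}|\le\binom{2q}l$ and $\binom{2kq}{kl}\ge\binom{2q}l^k$. Hence
$$\chi^2(f\,\|\,f_0)\le\frac12\sum_{l=1}^{2q-1}\binom{2q}l^{2-k}\le\frac12(2q)^{3-k}.$$
The Kullback–Leibler divergence is at most $\chi^2$ and adds over independent draws. Pinsker's inequality and the triangle inequality through $f_0$ complete the proof. ∎

## C Proof of Theorem 1

Condition (5) implies $\rho\to0$ and $x\to\infty$.

### C.1 Upper bound

Fix $A>(z_{1-\delta/2}/\varepsilon)^2$ and run Algorithm 1 with $M=\lceil Ax^{2k}/k!\rceil$. Take any sequence of instances in $\mathcal S$. The algorithm is invariant under increasing affine maps, so we may assume $m=0$ and $\sigma=1$.

By (3), every moment of $P$ converges to the corresponding normal moment. Apply Lyapunov's theorem to the first $k$ sample moments, and then the delta method. At the normal law, the influence function of the CGF at a point $u$ is
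$$e^{su-s^2/2}-1=\sum_{j\ge1}\mathrm{He}_j(u)s^j/j!.$$
The Hermite polynomial $\mathrm{He}_j$ has variance $j!$. Therefore $\sqrt M(\widehat\kappa_j-\kappa_j)\xrightarrow{d}N(0,j!)$ for each $j\le k$.

Put $D(s)=\sum_{j\le k}(\widehat\kappa_j-\kappa_j)s^j/j!$. On $[0,3x]$ its Lipschitz constant is $O_{\mathbb P}(1/x)$. With probability tending to one, $\hat s\le2x/\widehat\sigma\le3x$. Lemma 3, (8) and (5) then give
$$I-\widehat I=D(\hat s)+o_{\mathbb P}(1)=(y/x)^kA^{-1/2}V_N+o_{\mathbb P}(1),$$
where $V_N=\sqrt{M/k!}\,(\widehat\kappa_k-\kappa_k)\xrightarrow{d}N(0,1)$.

The estimated depth differs from $y$ by $O_{\mathbb P}(x/\sqrt M)=o_{\mathbb P}(1)$. By Lemma 2(i), $\log(\widehat p/p)=I-\widehat I+o_{\mathbb P}(1)$. The failure probability thus has limit superior at most $2(1-\Phi(\varepsilon\sqrt A))<\delta$. Since the sequence of instances was arbitrary, $M^*(\mathcal S)\le M$ for large $N$.

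### C.2 Lower bound

Fix $0<A<(z_{1-\delta/2}/\varepsilon)^2$ and put $M=\lfloor Ax^{2k}/k!\rfloor$. Choose $\varepsilon'>\varepsilon$ and an integer $H$ such that
$$2\Phi(\varepsilon'\sqrt A)-1+1/H<1-\delta. \tag{13}$$
Use the family of Section B.2 with
$$\theta_l=2\varepsilon'l(\sqrt\lambda/x)^k,\qquad\Theta=\theta_H,\qquad t=\mathbb E[S_0]+x\sigma_0-1.$$

**Verification of the depths.** Since $N\rho^k\to\infty$, we have $\Theta=o(N)$ and $\sigma_\theta^2=(1+o(1))\lambda$. The variance does not depend on $\theta$ if $k\ge3$. If $k=2$, then $\sigma_\theta^2-\sigma_0^2=2\theta=O(N/x^2)$. In both cases, every depth is less than $x$ and equals $x+o(1)$.

**Separation of the $p$-values.** By (10), the CGF of $F_\theta$ is $K_0(s)+\theta(e^s-1)^k$. Apply Lemma 3 on $[0,3x]$ with
$$f(u)=ut/\sigma_0-K_0(u/\sigma_0),\qquad D(u)=\theta_l(e^{u/\sigma_0}-1)^k.$$
By (8), the maximizers of $f$ and $f-D$ over $u\ge0$ are both $(1+o(1))x$. The Lipschitz constant of $D$ is $O(1/x)$, and $D$ equals $2\varepsilon'l+o(1)$ at the maximizer of $f$. So the rates satisfy $I_l=I_0-2\varepsilon'l+o(1)$. Lemma 2(i) gives
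$$\log p_l=\log p_0+2\varepsilon'l+o(1). \tag{14}$$

**Closeness of the laws.** For consecutive indices, Lemma 5 applies with $h_0=2\varepsilon'\sqrt A$. By (13), inequality (9) holds for large $N$.

For each such $N$, the conditions on depth, separation and total variation are strict. They therefore also hold for the centered Bernoulli versions with $r$ large. Lemma 4 gives $M^*(\mathcal B_v)>M$ and $Q^*>M$. Letting $A$ tend to $(z_{1-\delta/2}/\varepsilon)^2$ in both bounds proves the theorem. ∎

## D Proof of Theorem 2

Let $\rho'=\rho(1+2/N)$ and $R=\log N/\log\log N$. We use the following choices.

| Case | $\Gamma(w)$ | $\bar s$ | $G$ |
|---|---|---|---|
| (a) | $4\operatorname{artanh}w$ | $s_{\rho'}$ | $g(\rho)$ |
| (b) | $Rw$ | $s_{\rho'}$ | $\log(1/\rho)+\log\log N$ |
| (c) | $w$ | $2\rho$ | $g(\rho)$ |

Note that $g(\rho)=\log(1/\rho)+O(1)$. In all cases $G=o(\log N)$, and $G\ge G_0$ for a constant $G_0>0$. Also $\bar w\equiv\Gamma^{-1}(\bar s)$ satisfies $\log(1/\bar w)=(1+o(1))G$. Fix $\eta\in(0,1/4)$.

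### D.1 Upper bounds

Run Algorithm 2 with
$$k=\Big\lceil\frac{\log N}{(1-3\eta)G}\Big\rceil,\qquad M=\lceil N^{(1+\eta)k}\rceil,$$
along an arbitrary sequence of instances in the relevant class.

**The pilot sample.** Standardized fourth moments are bounded on $\mathcal S$. So with probability tending to one, the transformed law has $|m|\le1$ and $N-2\le\sigma^2\le N$. Condition on such a pilot sample, and let $K$ be the CGF of the transformed law.

In cases (a) and (b), the transformed weights are bounded by 1 and $(t-m)/\sigma^2\le\rho'$. Lemma 1(ii) then gives $\hat s\le\bar s$. In case (c), the same conclusion follows from (8). In all cases $t/\sqrt N=y+o(1)$.

**Truncation error.** Write $K(\Gamma(w))=\sum_jc_jw^j$ and put $r_0=e^{-\eta G_0}$. This function is analytic and bounded by $N^{1+o(1)}$ on $|w|\le r_0$:

- In case (a), $\Gamma$ maps this disc to a fixed compact subset of the strip in Lemma 1(i).
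- In case (b), Lemma 1(iii) applies because $e^R=N^{o(1)}$.
- In case (c), condition (3) gives $|\kappa_j|\le j!N$.

For large $N$, $\bar w/r_0\le e^{-(1-2\eta)G}$. Cauchy's estimate now yields
$$\sum_{j>k}|c_j|\bar w^j\le N^{1+o(1)}e^{-(1-2\eta)Gk}\to0.$$

**Sampling error.** By (3), $|K(z)|\le1$ on $|z|\le N^{-1/2}$ for large $N$. On the circle $|z|=1/(2\sqrt N)$, it follows that $\mathbb E|e^{z\widetilde T}|^2\le e$. The empirical moment generating function therefore has expected absolute error $O(M^{-1/2})$ at each point of this circle.

By Cauchy's formula, its maximal error on $|z|\le1/(4\sqrt N)$ is $O_{\mathbb P}(M^{-1/2})$. Since $|e^K|\ge1/e$ there, $\widehat K$ is analytic on this disc with probability tending to one, and $\sup|\widehat K-K|=O_{\mathbb P}(M^{-1/2})$.

For large $N$, each $\Gamma$ maps the disc of radius $1/(4\sqrt N\log N)$ into this disc. Cauchy's estimate gives
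$$\sum_{j\le k}|\widehat c_j-c_j|=O_{\mathbb P}\big(M^{-1/2}(4\sqrt N\log N)^k\big)=o_{\mathbb P}(1).$$

**Conclusion.** The two error bounds show that $\widehat I=I+o_{\mathbb P}(1)$. By Lemma 2, the algorithm is accurate for large $N$ if $\rho\to0$, or if $\varepsilon\ge\varepsilon_0\equiv C(\rho_0)+1$ in cases (a) and (b). Since $k\to\infty$, the logarithm of its total cost is
$$(1+o(1))\frac{1+\eta}{1-3\eta}\cdot\frac{(\log N)^2}G.$$

### D.2 Lower bounds

Now take $k=\lfloor(1-\eta)\log N/G\rfloor$, which tends to infinity. In each case we construct two laws $P_\pm$ of the form (2), with weights bounded by 1 and a common variance greater than $N$. We take $t=\rho N$, so their common depth lies in $(0,x)$.

Let $\hat s\le s_\rho$ be the saddlepoint for $P_+$. Since $I_-\ge\hat st-K_-(\hat s)$, Lemma 2(ii) gives
$$\log(p_+/p_-)\ge K_+(\hat s)-K_-(\hat s)-2C(\rho_0). \tag{15}$$

**Cases (a) and (c).** Let $B$ be binomial with success probability $1/N$ and variance in $[N,N+1]$. Independently, take $S_\pm$ from Lemma 6 with $q=\lfloor N/\log^2N\rfloor$. Then $n=kq=o(N)$. Let $P_\pm$ be the law of
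$$(S_\pm-n/2)-(B-\mathbb EB).$$

By (7), $K_+''(s)=(1+o(1))Ne^{-s}$ uniformly on $[0,s_{\rho_0}]$. Integrating gives $\hat s=(1+o(1))s_\rho$. Hence $w\equiv\tanh(\hat s/4)=(1+o(1))e^{-G}$. By (12),
$$K_+(\hat s)-K_-(\hat s)=2q\operatorname{artanh}\frac{w^k}{1+w^{2k}}\ge qw^k\ge N^{\eta-o(1)}.$$
So the right side of (15) diverges.

Subtracting an independent variable cannot increase total variation. Lemmas 4 and 6 thus show that both $M^*(\mathcal B)$ and $Q^*$ are at least $(1-2\delta)^2(2q)^{k-3}$.

**Case (b).** Use Section B.2 with $H=1$ and $\Theta=2^{-k}N$. The variance of $F_\theta$ lies in $(\lambda,2\lambda]$. Let $P_+$ and $P_-$ be the centered Bernoulli versions for $\theta=\Theta$ and $\theta=0$, divided by $k$. For large $r$, their common variance lies in $(N,3N)$.

Lemma 1(ii) gives $\rho N\le3Ne^{s_\rho}\hat s$, so $\hat s\ge\rho(1-\rho_0)/3$. By (10), for large $r$,
$$K_+(\hat s)-K_-(\hat s)\ge\Theta(e^{\hat s/k}-1)^k-1\ge N\Big(\frac{\rho(1-\rho_0)}{6k}\Big)^k-1\ge N^{\eta-o(1)}.$$
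The last step uses $\log(k/\rho)\le G$ and $k=o(\log N)$. Again the right side of (15) diverges.

As $r\to\infty$, the distance between the laws of $M$ draws tends to that for $F_\Theta$ and $F_0$. By Lemma 5, this is at most $\Theta\sqrt{Mk!/\lambda^k}\le\sqrt{MN^{2-k}}$. Lemma 4 gives $M^*(\mathcal B_v)\ge(1-2\delta)^2N^{k-2}$.

In every case, the logarithm of the lower bound is $(1-\eta-o(1))(\log N)^2/G$, for any fixed $\varepsilon>0$. Letting $\eta\downarrow0$ here and in Section D.1 proves the theorem. ∎

## E Proofs of the remaining results

*Proof of Proposition 1.* Take $B$ as in Section D.2, and independent $\widetilde X,\widetilde X'\sim\mathrm{Ber}(\zeta)$. Consider
$$\widetilde T=\widetilde X-\widetilde X'-(B-\mathbb EB),\qquad t=1+\mathbb EB\le N+4.$$
For large $N$, this instance lies in $\mathcal B$ and has depth in $(0,x)$. Its $p$-value is $\zeta(1-\zeta)\mathbb P[B=0]$, where $\mathbb P[B=0]=e^{-N+O(1)}$.

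Replacing $\zeta$ by $\zeta'=2e^{2\varepsilon}\zeta<1/2$ multiplies the $p$-value by more than $e^{2\varepsilon}$. It changes the law of $M$ draws by at most $2M\zeta'$ in total variation. By the testing argument of Lemma 4, accuracy on this pair requires $M\ge(1-2\delta)/(2\zeta')$. Letting $\zeta\downarrow0$ proves the first claim. Taking $\zeta=e^{-N^2}$ proves the second. ∎

*Proof of Corollary 1.* The derivation of (14) used only $\rho\to0$ and $N\rho^k\to\infty$. For (a), take $H=1$ and $2\varepsilon'>\log C$, and pass to the Bernoulli versions. Their first $k-1$ moments agree exactly.

For (b), standardize $P$. Apply Lemma 3 on $[0,3y]$ with $f(s)=sy-s^2/2$ and $D(s)=K(s)-s^2/2$. The Lipschitz constant of $D$ is $O(y^2/\sqrt N)$. Together with Lemma 2(i), this gives
$$\log\frac p{1-\Phi(y)}=\frac{\kappa_3y^3}6+O(y^4/N)+o(1)\ge(c/6-o(1))\,(y/N^{1/6})^3.$$

A standardized skew-normal variable has the form $(W-\nu)/\sqrt{1-\nu^2}$, where $W$ has mean $\nu$ and density at most $2\phi$. Its skewness is $\frac{4-\pi}2\nu^3(1-\nu^2)^{-3/2}$. Matching the skewness of $P$ forces $0<\nu=O(N^{-1/6})$. Therefore $p_{\mathrm{SN}}\le2\{1-\Phi(y\sqrt{1-\nu^2})\}$, and
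$$\log\frac{p_{\mathrm{SN}}}{1-\Phi(y)}\le\frac{\nu^2y^2}2+O(1)=O\big((y/N^{1/6})^2\big).$$
Since $y/N^{1/6}\to\infty$, the two displays give $p_{\mathrm{SN}}/p\to0$. ∎
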